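# Sharp Bounds for Class Probability Matching with Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label shift, the class probability ratio is often estimated by plugging a fitted source predictor into a likelihood equation. For *class probability matching using kernel methods* (CPMKM), where the predictor is *kernel logistic regression* (KLR), Wen, Betken and Hang bound the error of the ratio by the square root of the excess cross-entropy risk. We determine how far this bound can be improved. First, with their tuning the square root can be removed: if the excess risk is of order $n^{-\theta}$, the error is $n^{-\theta}$ plus a parametric term, up to logarithms. Second, we prove a matching lower bound, and one for every other deterministic tuning in the polynomial range. For $\alpha$-Hölder class probabilities on $[0,1]^d$ bounded away from zero, the best attainable rate is $n^{-2\alpha/(2\alpha+d)}+n^{-1/2}$, so CPMKM is polynomially slower than moment matching when $\alpha<d/2$. Third, we exhibit tunings that are rate-optimal for cross-entropy but attain the square-root bound, and we compute their bias explicitly.

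## 1 Introduction

A classifier trained on labeled data from a source distribution $P$ is often deployed on a target distribution $Q$ from which only unlabeled data are available. Under *label shift*, the two distributions differ only in their class proportions. Adaptation then rests on the *class probability ratio* $w^*(y):=q(y)/p(y)$, which also determines the target prevalences.

Existing estimators of $w^*$ fall into two groups. *Moment matching* methods [12, 17, 18] solve equations that are unbiased for any fixed predictor, and they converge at the parametric rate. *Plug-in likelihood* methods [1, 10, 15] treat a fitted predictor as if it were the true $p(y|x)$. They perform well empirically, but they inherit the error of the predictor. The CPMKM algorithm of Wen, Betken and Hang [19] belongs to the second group.

The available guarantees for plug-in methods are of first order in that error. The bound of [10] is linear in the $L_2$ calibration error, and Proposition 2 of [19] is linear in the square root of the excess cross-entropy (CE) risk. With $\alpha$-Hölder class probabilities and a small value bound of order $\beta$, the latter gives the rate $n^{-\theta/2}$, where
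$$
s:=(1+\beta\wedge1)\alpha,\qquad \theta:=s/(s+d).
$$
The lower bounds in [19] concern the CE risk and leave open whether $n^{-\theta/2}$ is the true accuracy of the ratio.

Our contributions are the following.

*(i)* We expand the CPMKM estimator as a centered sample mean plus a remainder of order $n^{-\theta}$, up to logarithms. This doubles the exponent obtained in [19]. The result holds for any number of classes and any feature distribution, with or without truncation, and it needs no calibration step or sample splitting.

*(ii)* We prove a lower bound for every bandwidth and regularization parameter in the polynomial range. It matches *(i)* at the tuning of [19] for every $\beta$, and at every tuning in that range when $\beta\ge1$. It identifies $\alpha=d/2$ as the threshold for root-$n$ estimation. The key step is that four fixed label shifts suffice to expose both the overfitting and the shrinkage of a predictor.

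*(iii)* We construct tunings with the optimal CE rate whose ratio error is exactly of order $n^{-\theta/2}$. Thus Proposition 2 of [19] cannot be improved using the CE risk alone, even for KLR.

Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 states and discusses the main results. Section 5 contains the error analysis, Section 6 the proofs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X=[0,1]^d$ and $[M]=\{1,\dots,M\}$. We write $e_y$ for the basis vectors of $\mathbb R^M$, $\Delta^{M-1}$ for the simplex, and $\|\cdot\|$ for the Euclidean norm. We observe $n:=n_p$ labeled points from $P$ and, independently, $n_q$ unlabeled points from $Q$. Their empirical measures are $P_n$ and $\widehat Q$, and $Pg:=\int g\,dP$. Put
$$
\eta(x):=(p(y|x))_{y\in[M]},\qquad p_Y:=P e_Y,\qquad \widehat p_Y:=P_ne_Y,\qquad 
\kappa_n:=\sqrt{\frac{\log n_p}{n_p}}+\sqrt{\frac{\log n_q}{n_q}} .
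$$

Constants $c,C>0$ depend only on $d$, $M$ and the constants in the assumptions. We write $a\lessapprox b$ if $a\le C(\log n)^Cb$. Throughout, $n_p\wedge n_q$ exceeds a sufficiently large constant, and *with high probability* means with probability at least $1-C/(n_p\wedge n_q)$.

### 2.2 Label Shift Adaptation

**Assumption 1 (Label shift and identifiability).** We have $p(x|y)=q(x|y)$ and $p(y)\wedge q(y)\ge c_0$ for all $y$. The smallest eigenvalue of $P[\eta\eta^\top]$ is at least $c_0$.

The eigenvalue condition quantifies the linear independence assumption of [19]. Unlike [19], we require every class to occur in the target domain. Assumption 1 gives $w^*(y)\in[c_0,1/c_0]$ and $dQ_X/dP_X=\langle w^*,\eta\rangle$.

## 3 Methodology

### 3.1 Kernel Logistic Regression

Let $H_\gamma$ be the reproducing kernel Hilbert space of $k_\gamma(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$ on $\mathbb R^d$. With the Fourier transform $\mathfrak Ff(z)=\int f(x)e^{-i\langle z,x\rangle}dx$, its norm is
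$$
\|f\|_\gamma^2=(2\pi)^{-d}(\sqrt\pi\gamma)^{-d}\int|\mathfrak Ff(z)|^2e^{\gamma^2\|z\|^2/4}\,dz\ \ge\ (\sqrt\pi\gamma)^{-d}\|f\|_{L_2(\mathbb R^d)}^2. \tag{1}
$$
Let $\mathcal F:=H_\gamma^{M-1}\times\{0\}$ with the product norm, and let $p_f$ be the softmax of $f\in\mathcal F$. The truncation of [19] at level $t$ can be written as
$$
p_f^t(y|x)=t+(1-Mt)\frac{(p_f(y|x)-t)_+}{\sum_j(p_f(j|x)-t)_+}. \tag{2}
$$
We allow $t=0$, which is ordinary KLR. The estimator is
$$
\widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \lambda\|f\|_\gamma^2-P_n\log p_f^t(Y|X),\qquad \widehat\eta:=p^t_{\widehat f}. \tag{3}
$$
A minimizer exists by the representer theorem, and any measurable choice is allowed. As in the theorems of [19], the parameters $\gamma,\lambda,t$ are deterministic.

### 3.2 Class Probability Matching

CPMKM estimates $w^*$ by
$$
\widehat w\in\operatorname*{argmin}_{w\ge0}\|\Psi(w)\|^2,\qquad \Psi(w):=\widehat Q\Big[\frac{\widehat\eta}{\langle w,\widehat\eta\rangle}\Big]-\widehat p_Y. \tag{4}
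$$
Define
$$
\psi:=\frac{\eta}{\langle w^*,\eta\rangle},\qquad J:=Q[\psi\psi^\top],\qquad \Gamma(u):=I-\frac{u\,w^{*\top}}{\langle w^*,u\rangle}.
$$
Since $dQ_X/dP_X=\langle w^*,\eta\rangle$, the population error of the matching equation at $w^*$ is exactly
$$
\mathcal C:=Q\Big[\frac{\widehat\eta}{\langle w^*,\widehat\eta\rangle}\Big]-p_Y=P\big[\Gamma(\widehat\eta)(\widehat\eta-\eta)\big]. \tag{5}
$$
This is a *signed* calibration error, tested against one smooth function of the prediction. The first-order bounds discard the cancellation in (5). We determine how much cancellation occurs.

## 4 Theoretical Results

### 4.1 Convergence Rates of the Class Probability Ratio

**Assumption 2.** The function $\eta$ extends to a map $\mathbb R^d\to\Delta^{M-1}$ whose coordinates have $\alpha$-Hölder norm at most $c_\alpha$, where $\alpha>0$. One of the following holds.

- **(i) [Small Value Bound]** $\alpha\le1$ and $P_X(\eta_y\le u)\le c_\beta u^\beta$ for all $y$ and $u\in(0,1]$. We set $s:=(1+\beta\wedge1)\alpha$.
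- **(ii) [Positive Probabilities]** $\eta_y\ge c_0$ for all $y$. We set $s:=2\alpha$.

Case (i) is the setting of [19], with the small value bound of [8]. There the extension is obtained by projecting onto the cube. Case (ii) allows any smoothness and implies the small value bound for every $\beta$.

**Assumption 3 (Polynomial tuning).** For some fixed $\xi>0$,
$$
n^{-1+\xi}\le\gamma^d\le n^{-\xi},\qquad n^{-1/\xi}\le\lambda\le n^{-\xi}\gamma^d,\qquad 0\le t\le 1/(5M).
$$

Apart from the mild lower bound on $\lambda$, this says that each term of
$$
r_n(s):=\gamma^s+\lambda\gamma^{-d}+\frac1{n\gamma^d}
$$
tends to zero polynomially.

**Theorem 1.** Let Assumptions 1–3 hold and let $t\le c_t\gamma^\alpha$ for a constant $c_t$. Define the centered random vector
$$
Z:=J^{-1}\big(\widehat Q\psi-P_n[w^*(Y)\psi(X)]\big).
$$
With high probability,
$$
\|\widehat w-w^*-Z\|\le C(\log n)^C\,r_n(s)+C\frac{\log n_q}{n_q}.
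$$

The tuning of [19] is $\lambda\asymp n^{-1}$, $\gamma\asymp n^{-1/(s+d)}$ and $t\asymp\gamma^\alpha$. It gives $r_n(s)\asymp n^{-\theta}$ with $\theta=s/(s+d)$, and therefore
$$
\|\widehat w-w^*\|\lessapprox n^{-\theta}+\kappa_n .
$$
If $s>d$ and $n_q/n_p$ has a positive finite limit, the remainder is $o(n^{-1/2})$. In that case $\sqrt n(\widehat w-w^*)$ is asymptotically normal with mean zero.

### 4.2 A Lower Bound for Every Polynomial Tuning

**Theorem 2.** Let $M=2$ and $\alpha>0$. Let $c_0$ be small enough and $c_\alpha$ large enough, depending only on $d$ and $\alpha$. For every tuning satisfying Assumption 3, there is a pair $(P,Q)$ satisfying Assumptions 1 and 2(ii) such that, with probability at least $1/5$,
$$
\|\widehat w-w^*\|\ \ge\ c(\log n)^{-C}\,r_n(2\alpha)-C\kappa_n .
$$
Moreover, $P_X$ is uniform on a set of Lebesgue measure at least $c$, and $P_X(B(x,r))\ge cr^d$ for all $x$ in that set and all $r\le1$.

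The hard distributions thus have uniformly identifiable classes, bounded logits and a bounded density, and they satisfy the strong density assumption of [19].

At the tuning of [19], $r_n(2\alpha)\asymp n^{-\theta}$ for every $\beta$. Hence the exponent in Theorem 1 is exact. For any tuning, $r_n(2\alpha)\ge n^{-2\alpha/(2\alpha+d)}$. No estimator beats the parametric rate, by the usual two-point perturbation of the class proportions. So for $n_q\asymp n_p$, under Assumption 2(ii) or under 2(i) with $\beta\ge1$, the best worst-case error of CPMKM over all tunings in Assumption 3 is
$$
n^{-2\alpha/(2\alpha+d)}+n^{-1/2}
$$
up to logarithms. Root-$n$ accuracy is attainable for $\alpha>d/2$ and is missed by a power of $n$ for $\alpha<d/2$.

### 4.3 Optimal Cross-Entropy Does Not Imply an Accurate Ratio

Let $f^*_j:=\log(\eta_j/\eta_M)$ denote the true logits, and for $y\in[M]$ let
$$
g^y:=\big(\Gamma_{yj}(\eta)-\Gamma_{yM}(\eta)\big)_{j\in[M]}.
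$$

**Theorem 3.** Let a fixed pair $(P,Q)$ satisfy Assumptions 1 and 2(ii) with $\alpha\le1$. Let $P_X$ have a density with values in $[c_0,1/c_0]$ on $\mathcal X$, and let $n_q\ge n_p$. With $\theta=2\alpha/(2\alpha+d)$, fix $a\in[\theta/2,\theta)$ and choose
$$
\gamma=n^{-1/(2\alpha+d)},\qquad t=\gamma^\alpha,\qquad \lambda=\gamma^dn^{-a}.
$$
Then the excess CE risk of $\widehat\eta$ under $P$ is $\lessapprox n^{-\theta}$ with high probability, and
$$
n^a(\widehat w-w^*-Z)\to-2\pi^{-d/2}J^{-1}\mathbf b\quad\text{in probability},\qquad \mathbf b_y:=\int_{\mathcal X}\langle f^*,g^y\rangle\,dx .
$$

For $M=2$,
$$
\mathbf b=(w^*(2),-w^*(1))^\top\int_{\mathcal X}\frac{f_1^*}{\langle w^*,\eta\rangle}\,dx,
$$
which is nonzero, for example, whenever $f_1^*>0$. With $a=\theta/2$, the predictor has the minimax CE exponent while $\|\widehat w-w^*\|^2\asymp n^{-\theta}$ in probability. Proposition 2 of [19] is then attained up to logarithms. The reason is that shrinkage enters the CE risk quadratically and the matching equation linearly.

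### 4.4 Comments and Discussions

#### 4.4.1 Comparison with Moment Matching

The obstruction in Theorem 2 belongs to the plug-in algorithm. Suppose one fits $\widehat\eta$ on half of the source sample and solves $\widehat Q\widehat\eta=P_n'[w(Y)\widehat\eta(X)]$, where $P_n'$ is the empirical measure of the other half. This linear system is unbiased, and it is well conditioned once $\widehat\eta$ is consistent. It therefore has the parametric rate for every $\alpha>0$; see [12, 18], and [11, 17] for semiparametric refinements. In the range $\alpha\le1$ of [19], CPMKM thus has a polynomially worse worst-case error in every dimension $d\ge3$.

The proof of Proposition 1 shows that $\widehat w$ coincides, with high probability, with the maximum likelihood estimator of [15]. Our results therefore also apply to that estimator when it is run on KLR.

#### 4.4.2 Comments on Related Techniques

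That a score equation can remove first-order plug-in bias is a classical idea for sieve and penalized estimators [5, 14, 16]. The link between local optimality of a proper loss and calibration is studied in [7]. Bias proportional to the effective dimension appears in [9] for kernel-based semiparametric estimators, and as overconfidence of logistic regression in [3]. Hard distributions supported on a grid of small sets go back at least to [2].

To our knowledge, neither a second-order bound for the truncated, nonconvex estimator (3) nor a matching lower bound for a plug-in label shift estimator was known.

#### 4.4.3 Comments on the Scope

Our results concern the ratio. They do not change the exponent of the target CE risk in [19], which is governed by the estimation of $\eta$. The distribution in Theorem 2 depends on $n$ and on the tuning, so that theorem does not cover data-driven tuning or recalibrated predictors. For $\beta<1$ we determine the rate at the tuning of [19], but we locate the best exponent over all tunings only between $\theta\wedge\frac12$ and $\frac{2\alpha}{2\alpha+d}\wedge\frac12$.

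## 5 Error Analysis

### 5.1 Error Analysis for the Matching Step

Let $\mathcal D^2:=P\|\widehat\eta-\eta\|^2$. The first result applies to any learner.

**Proposition 1.** Let Assumption 1 hold, and let $\widehat\eta$ be any strictly positive predictor built from the source sample. Put
$$
\Xi:=\mathcal C+(\widehat Q-Q)\psi-(\widehat p_Y-p_Y).
$$
With high probability, if $\mathcal D\le c$, then $\|\Xi-\mathcal C\|\le C\kappa_n$ and
$$
\|\widehat w-w^*-J^{-1}\Xi\|\le C(\mathcal D+\kappa_n)(\|\mathcal C\|+\kappa_n).
$$

### 5.2 Bounding the Calibration Error from Above

For $B\subset\mathcal X$ define
$$
\mathrm{He}_B^2(f):=\int_B\sum_y\Big(\sqrt{p^t_f(y|x)}-\sqrt{\eta_y(x)}\Big)^2dP_X(x),
$$
and write $\mathrm{He}:=\mathrm{He}_{\mathcal X}$. Note that $\mathcal D^2\le4\,\mathrm{He}^2(\widehat f)$.

**Proposition 2.** Under the conditions of Theorem 1, let $h^y\in\mathcal F$ be deterministic with $\sup_{\mathcal X}\|h^y-g^y\|\le C\gamma^\alpha$. With high probability,
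$$
\mathrm{He}^2(\widehat f)+\lambda\|\widehat f\|_\gamma^2\lessapprox r_n(s), \tag{6}
$$
and for all $y\in[M]$,
$$
\Big|\mathcal C_y-\big(P_n[e_Y-w^*(Y)\psi]\big)_y+2\lambda\langle\widehat f,h^y\rangle_\gamma\Big|\lessapprox \mathrm{He}^2(\widehat f)+\gamma^s+\frac1{n\gamma^d}. \tag{7}
$$

### 5.3 Bounding the Calibration Error from Below

For $M=2$ we identify $\eta$, $\widehat\eta$, $f^*$ and $\widehat f$ with their first coordinates and write $\sigma(v)=1/(1+e^{-v})$. Given $P$, let $Q^{(1)},\dots,Q^{(4)}$ be its label shifts with $w^*(1)/w^*(2)=2,3,4,5$. Let $\mathcal C^{(i)}$ be the vector (5) for $Q^{(i)}$. For a partition $R_0\cup R_1$ of the support of $P_X$, define
$$
A_k:=P[(\eta-\widehat\eta)\mathbf 1_{R_k}],\qquad S_k:=P[(\eta-\widehat\eta)(\widehat f-k)\mathbf 1_{R_k}],\qquad k\in\{0,1\}.
$$

**Proposition 3.** Let $\widehat\eta=\sigma(\widehat f)$ be any predictor, and suppose that $|f^*-k|+|\widehat f-k|\le\delta$ on $R_k$ for $k=0,1$. Then
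$$
\max_{i\le4}\|\mathcal C^{(i)}\|\ge c\sum_{k}(|A_k|+|S_k|)-C\delta\sum_kP[(\widehat f-k)^2\mathbf 1_{R_k}].
$$

If $f^*=k$ on $R_k$ and $\delta$ is small, then $|S_0|+|S_1|\asymp\mathcal D^2$. On such distributions, every uniformly accurate learner therefore has a matching bias at least of the order of its mean squared error. The next result adds the shrinkage of KLR.

**Proposition 4.** Let $M=2$ and let Assumption 3 hold. There are a distribution $P$ with the properties in Theorem 2 and a partition $R_0\cup R_1$ of its support such that, with high probability:

- (a) $|f^*-k|+|\widehat f-k|\lessapprox\sqrt{r_n(2\alpha)}$ and $\widehat\eta=\sigma(\widehat f)$ on $R_k$, for $k=0,1$;
- (b) $|A_1|+|S_0|+|S_1|\ge c(\log n)^{-C}r_n(2\alpha)-C\sqrt{\log n/n}$.

## 6 Proofs

Throughout this section Assumption 3 holds, and
$$
\mathsf L:=\log n,\qquad m:=n\gamma^d,\qquad \nu:=\lambda\gamma^{-d},\qquad \mu:=n\lambda=m\nu,\qquad E:=\mathsf L^{d+1}/m .
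$$
We also use the normalized kernel $\bar k(x):=(\sqrt\pi\gamma)^{-d}e^{-\|x\|^2/\gamma^2}$. The reproducing property and (1) give
$$
\langle f,\bar k*g\rangle_\gamma=(\sqrt\pi\gamma)^{-d}\int fg\,dx,\qquad \|\bar k*g\|_\gamma^2\le(\sqrt\pi\gamma)^{-d}\|g\|_{L_2}^2. \tag{8}
$$

### 6.1 Auxiliary Lemmas

**Lemma 1.** Let $p$ be the softmax of $v\in\mathbb R^M$ and let $p^t$ be its truncation. Then $p^t_y\ge p_y/2$ and $\|p^t-p\|\le Ct$. The one-sided derivative $D_y(h)$ of $\log p^t_y$ in a direction $h$ satisfies
$$
|D_y(h)-\langle e_y-p^t,h\rangle|\le C\|h\|\Big(\mathbf 1\{p^t_y=t\}+t\sum_j\mathbf 1\{p^t_j=t\}\Big).
$$
In particular, $\log p^t_y$ is $C$-Lipschitz in $v$.

*Proof.* By (2), $p^t_y=t+\rho\,(p_y-t)_+$, where
$$
\rho=\frac{1-Mt}{1-Mt+\sum_j(t-p_j)_+}\in[1-Mt,1].
$$
This gives the first two claims.

If all $p_j>t$, then $p^t=p$ near $v$ and $D_y(h)=\langle e_y-p,h\rangle$. Otherwise, use $\dot p_j=p_j\langle e_j-p,h\rangle$. Only indices with $p_j\le t$ contribute to $\dot\rho$, so $|\dot\rho|\le Ct\|h\|$.

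For $p_y>t$ we obtain $p^t_y=p_y(1+O(t))$ and $\dot p^t_y=p_y\big(\langle e_y-p,h\rangle+O(t\|h\|)\big)$. For $p_y\le t$ we have $p_y^t=t$ and $|\dot p^t_y|\le Ct\|h\|$. The claimed bound follows in both cases. ∎

**Lemma 2.** Fix $A$. The constants below may depend on $A$.

- (a) On a union of $N$ cubes of side at most $\gamma$, the ball $\{\|f\|_\gamma\le n^A\}$ has a supremum-norm net of radius $Cn^{-10}$ and log-cardinality at most $CN\mathsf L^{d+1}$.
- (b) If $\|f\|_\gamma\le n^A$ and $B$ is a cube of side in $[\gamma/2,\gamma]$, then $|f|\ge\frac12\sup_B|f|-Cn^{-10}$ on a subset of $B$ of volume at least $c\gamma^d\mathsf L^{-2d}$.

*Proof.* By Fourier inversion, (1) and the Cauchy–Schwarz inequality, $f$ is entire and $|f(x+iv)|\le C\|f\|_\gamma$ for $\|v\|_\infty\le\gamma$. Expand $f$ about the center $x_0$ of a cube in the variable $(x-x_0)/\gamma$, whose coordinates are at most $1/2$ in modulus. By Cauchy's estimates, all Taylor coefficients are at most $Cn^A$. Hence $f$ is within $n^{-10}$ of a polynomial of degree $K\le C\mathsf L$ in each variable.

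Discretizing the $O(\mathsf L^d)$ coefficients on each cube proves (a).

By Markov's inequality for polynomials, each partial derivative of this polynomial is at most $CK^2/\gamma$ times its supremum on $B$. The polynomial therefore keeps half of its maximal modulus on a subcube of side $c\gamma/K^2$. This proves (b). ∎

Define the log-likelihood ratio
$$
G_B(f):=\sum_{i:X_i\in B}\log\frac{p^t_f(Y_i|X_i)}{p(Y_i|X_i)}.
$$
Part (a) of the next lemma is the standard likelihood ratio argument; see [4].

**Lemma 3.** Fix $A$. Each of the following holds with probability at least $1-n^{-3}$, simultaneously for all $f\in\mathcal F$ with $\|f\|_\gamma\le n^A$.

- (a) If $B$ is a given union of $N$ cubes of side at most $\gamma$, then $G_B(f)+n\,\mathrm{He}_B^2(f)\le CN\mathsf L^{d+1}$.
- (b) Let $u_f(x,y)=u(x,y,f(x))$, where $u$ is given, bounded by $C$, and $C$-Lipschitz in its last argument. Then $|(P_n-P)u_f|\le C\sqrt{E\,Pu_f^2}+CE$.

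*Proof.* For fixed $f$ we have $\mathbb E\,e^{G_B(f)/2}=(1-\mathrm{He}_B^2(f)/2)^n$. Hence $G_B(f)+n\,\mathrm{He}_B^2(f)\le2x$ with probability at least $1-e^{-x}$. Take a union bound over the net of Lemma 2(a). By Lemma 1, passing to the nearest net point changes the left side by at most $Cn^{-9}$. This proves (a). Part (b) follows in the same way from Bernstein's inequality, with $N\le C\gamma^{-d}$. ∎

Let $\chi^2(f):=P\sum_y(\eta_y-p^t_f(y|\cdot))^2/p^t_f(y|\cdot)$. Part (b) of the next lemma adapts the approximation arguments of [8, 19].

**Lemma 4.**

- (a) If $g$ has bounded $\alpha$-Hölder norm on $\mathbb R^d$, there is $h\in H_\gamma$ with $\|h\|_\gamma^2\le C\gamma^{-d}$ and $\sup_{\mathcal X}|h-g|\le C\gamma^\alpha$.
- (b) Under Assumption 2 and $t\le c_t\gamma^\alpha$, there is $f_0\in\mathcal F$ with $\|f_0\|_\gamma^2\le C\gamma^{-d}\mathsf L^2$ and $\chi^2(f_0)\le C\gamma^s\mathsf L$.

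*Proof.* Let $\Pi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near the origin. Let $\vartheta_0$ be a smooth, compactly supported function equal to one on $[-1,2]^d$. Put $Tg:=\gamma^{-d}\Pi(\cdot/\gamma)*(\vartheta_0g)$. By (1), $\|Tg\|_\gamma^2\le C\gamma^{-d}\|g\|_\infty^2$.

All moments of $\Pi$ of positive order vanish, so Taylor's formula proves (a) with $h=Tg$. Under Assumption 2(ii), part (b) follows by applying (a) to $f^*$, since truncation is then inactive.

Under Assumption 2(i), set $\tau:=\gamma^\alpha$ and $\ell_y:=\log(\eta_y+\tau)$. The Hölder condition gives
$$
|\ell_y(x+z)-\ell_y(x)|\le\frac{c_\alpha\|z\|^\alpha}{\eta_y(x)+\tau}\Big(1+\frac{c_\alpha\|z\|^\alpha}{\tau}\Big).
$$
Integrating against the kernel yields $|T\ell_y-\ell_y|\le C\tau/(\eta_y+\tau)$ on $\mathcal X$. The cutoff contributes less than any power of $\gamma$. Thus $e^{T\ell_y}=\eta_y+O(\tau)$ and $e^{T\ell_y}\asymp\eta_y+\tau$.

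For $f_{0,y}:=T\ell_y-T\ell_M$, Lemma 1 now gives $|p^t_{f_0}(y|\cdot)-\eta_y|\le C\tau$ and $p^t_{f_0}(y|\cdot)\ge c(\eta_y+\tau)$. Consequently
$$
\chi^2(f_0)\le C\tau^2\sum_y\int_0^\infty\frac{P_X(\eta_y\le u)}{(u+\tau)^2}\,du\le C\tau^{1+\beta\wedge1}\mathsf L. \qquad ∎
$$

### 6.2 Proofs Related to Sections 5.1 and 5.2

**Proof of Proposition 1.** Put $\widehat\psi:=\widehat\eta/\langle w^*,\widehat\eta\rangle$. It is bounded, and $\|\widehat\psi-\psi\|\le C\|\widehat\eta-\eta\|$. By (5),
$$
\Psi(w^*)=\Xi+(\widehat Q-Q)(\widehat\psi-\psi).
$$
Apply Hoeffding's inequality to $\widehat p_Y$. Conditionally on the source sample, apply Bernstein's inequality to the target averages. With high probability,
$$
\|\Xi-\mathcal C\|\le C\kappa_n,\qquad \|\Psi(w^*)-\Xi\|\le C(\mathcal D+\kappa_n)\kappa_n,\qquad \|\widehat Q[\widehat\psi\widehat\psi^\top]-J\|\le C(\mathcal D+\kappa_n).
$$
Since $\|\mathcal C\|\le C\mathcal D$, it follows that $\|\Psi(w^*)\|\le C(\|\mathcal C\|+\kappa_n)\le C(\mathcal D+\kappa_n)$.

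The map $\Psi$ is the gradient of the concave function
$$
\Phi(w):=\widehat Q\log\langle w,\widehat\eta\rangle-\langle w,\widehat p_Y\rangle .
$$
Near $w^*$, its Hessian differs from $-J$ by at most $C(\mathcal D+\kappa_n+\|w-w^*\|)$. The smallest eigenvalue of $J=P[\eta\eta^\top/\langle w^*,\eta\rangle]$ is at least $c_0^2$. Hence $\Phi$ is strongly concave on a ball of fixed radius about $w^*$, contained in the positive orthant.

It follows that $\Phi$ has a stationary point within distance $C\|\Psi(w^*)\|$ of $w^*$. By concavity this is the only zero of $\Psi$, so it equals $\widehat w$. Expanding $\Psi(\widehat w)=0$ about $w^*$ gives
$$
\|\widehat w-w^*-J^{-1}\Psi(w^*)\|\le C(\mathcal D+\kappa_n)\|\Psi(w^*)\|,
$$
which proves the claim. ∎

**Proof of Proposition 2.** Comparison with $f=0$ gives $\lambda\|\widehat f\|_\gamma^2\le\log M$, so Lemma 3 applies to $\widehat f$. For deterministic $f_0$ we have $\mathbb E\,e^{-G_{\mathcal X}(f_0)}=(1+\chi^2(f_0))^n$. Hence $-G_{\mathcal X}(f_0)\le n\chi^2(f_0)+\mathsf L$ with high probability. By (3) and Lemma 3(a),
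$$
\mathrm{He}^2(\widehat f)+\lambda\|\widehat f\|_\gamma^2\le\lambda\|f_0\|_\gamma^2+\chi^2(f_0)+CE. \tag{9}
$$
Together with Lemma 4(b), this proves (6).

*The score equation.* Write $h=h^y$, which is bounded on $\mathcal X$. Define
$$
\zeta_f(x,y'):=b_{y'}(x)+t\sum_jb_j(x),\qquad b_j:=\big(1-\log(p_f^t(j|\cdot)/t)\big)_+,
$$
with $\zeta_f:=0$ if $t=0$. The one-sided derivatives of the objective at $\widehat f$ in the directions $\pm h$ are nonnegative. Lemma 1 therefore gives
$$
\big|P_n\langle e_Y-\widehat\eta,h\rangle-2\lambda\langle\widehat f,h\rangle_\gamma\big|\le CP_n\zeta_{\widehat f}. \tag{10}
$$

*The effect of truncation.* The function $\zeta_f$ is nonnegative, bounded and Lipschitz in $f(x)$. By Lemma 3(b),
$$
P_n\zeta_{\widehat f}\le2P\zeta_{\widehat f}+CE\le2\sum_jP\big[(\eta_j+t)\mathbf 1\{\widehat\eta_j\le3t\}\big]+CE .
$$
Where $\eta_j>12t$ and $\widehat\eta_j\le3t$, we have $\eta_j+t\le8(\sqrt{\eta_j}-\sqrt{\widehat\eta_j})^2$. The remaining region contributes at most $13t\,P_X(\eta_j\le12t)\le C\gamma^s$. Thus
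$$
P_n\zeta_{\widehat f}\le C\big(\mathrm{He}^2(\widehat f)+\gamma^s+E\big). \tag{11}
$$

*Conclusion.* The map $\Gamma$ is Lipschitz on the simplex, and the coordinates of $\widehat\eta-\eta$ sum to zero. Therefore
$$
\mathcal C_y=P\langle\widehat\eta-\eta,h\rangle+O(\mathcal D^2+\gamma^\alpha\mathcal D).
$$
By Lemma 3(b), replacing $P$ by $P_n$ here costs $O(\mathcal D^2+E)$. Next,
$$
P_n\langle\widehat\eta-\eta,h\rangle=P_n\langle e_Y-\eta,h\rangle-P_n\langle e_Y-\widehat\eta,h\rangle .
$$
The last term is controlled by (10) and (11). In the first term, Hoeffding's inequality lets us replace $h$ by $g^y$ at cost $C\gamma^\alpha\sqrt{\mathsf L/n}$. Finally, $\langle e_Y-\eta,g^y\rangle$ is the $y$-th coordinate of $\Gamma(\eta)(e_Y-\eta)=e_Y-w^*(Y)\psi$. Since $\gamma^{2\alpha}\le\gamma^s$, we obtain (7). ∎

### 6.3 Proofs Related to Section 5.3

**Proof of Proposition 3.** For $Q^{(i)}$, the first coordinate of (5) simplifies to
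$$
\mathcal C^{(i)}_1=-P\big[(\eta-\widehat\eta)\varphi_i(\widehat f)\big],\qquad \varphi_i(v):=\frac1{1+i\sigma(v)} .
$$
Expand $\varphi_i$ about $k$ on $R_k$ and use $|\eta-\widehat\eta|\le\delta$. This gives
$$
-\mathcal C^{(i)}_1=\sum_{k=0,1}\big(\varphi_i(k)A_k+\varphi_i'(k)S_k\big)+O\Big(\delta\sum_kP[(\widehat f-k)^2\mathbf 1_{R_k}]\Big).
$$
It remains to show that the fixed $4\times4$ matrix with rows $(\varphi_i(0),\varphi_i'(0),\varphi_i(1),\varphi_i'(1))$ is invertible. A nontrivial combination of the functions $1/(1+iu)$, $i\le4$, is a nonzero rational function whose numerator has degree at most three. It cannot have double zeros at both $\sigma(0)$ and $\sigma(1)$. So the rows are independent. ∎

**Proof of Proposition 4.**

*Step 1: Construction of the distribution.* Let $\ell:=\gamma\mathsf L^2$, and consider the cubes $B_j$ of side $\ell$ with centers $x_j\in2\ell\mathbb Z^d$. Let $R_1$ be the union of those contained in $[0,\frac13]\times[0,1]^{d-1}$. Let $R_0$ be the union of those contained in $[\frac23,1]\times[0,1]^{d-1}$. Each union consists of $\asymp\ell^{-d}$ cubes, and distinct cubes are at distance at least $\ell$. Let $P_X$ be uniform on $R_0\cup R_1$.

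Define $\Lambda$, the frequency $\omega>0$ and the amplitude $\varepsilon$ by
$$
\Lambda:=\mathsf L^{-5d-2},\qquad \nu e^{\gamma^2\omega^2/4}=\Lambda,\qquad \varepsilon:=\omega^{-\alpha}.
$$
Assumption 3 gives $\gamma^2\omega^2\asymp\mathsf L$. With $\varsigma:=\gamma\mathsf L$, put
$$
\phi(x):=e^{-\|x\|^2/\varsigma^2}\cos(\omega x^{(1)}),\qquad f^*:=\vartheta+(1-\vartheta)\,\varepsilon\sum_{B_j\subset R_0}\phi(\cdot-x_j),\qquad \eta:=\sigma(f^*).
$$
Here $x^{(1)}$ is the first coordinate, and $\vartheta$ is a fixed smooth $[0,1]$-valued function of $x^{(1)}$, equal to $1$ for $x^{(1)}\le\frac13$ and to $0$ for $x^{(1)}\ge\frac23$.

Since $\omega\varsigma\ge1$, the derivatives of order $k$ of $\varepsilon\sum_j\phi(\cdot-x_j)$ are $O(\omega^{k-\alpha})$. Hence Assumption 2(ii) holds. We have $f^*=1$ on $R_1$ and $|f^*|\le C\varepsilon$ on $R_0$, and both sets have mass at least $c$. So Assumption 1 holds for all four targets. The stated properties of $P_X$ are immediate.

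We will use
$$
\varrho:=\nu+\Lambda\varepsilon^2+1/m,\qquad\text{which satisfies}\qquad \varrho\lessapprox r_n(2\alpha)\lessapprox\varrho .
$$

*Step 2: Local approximants.* The transform $\mathfrak F\phi$ is the average of two Gaussians $(\sqrt\pi\varsigma)^de^{-\varsigma^2\|z\mp\omega e_1\|^2/4}$. Completing the square, and using $\gamma^4\omega^2/\varsigma^2\to0$, gives
$$
\int|\mathfrak F\phi(z)|^2e^{\pm\gamma^2\|z\|^2/4}dz\le C\varsigma^de^{\pm\gamma^2\omega^2/4},\qquad \|\phi\|_{L_2}^2\asymp\varsigma^d,\qquad \|\phi\|_{L_1}\le C\varsigma^d. \tag{12}
$$
For $B_j\subset R_0$, let $f_j^0:=\varepsilon\phi(\cdot-x_j)$. For $B_j\subset R_1$, let $f_j^0:=\bar k*\mathbf 1_{B_j^+}$, where $B_j^+$ is the concentric cube of side $2\ell$. By (1), (8) and (12), in both cases
$$
\sup_{B_j}|f_j^0-f^*|\le n^{-10},\qquad \mu\|f_j^0\|_\gamma^2\le C\mathsf L^{2d}m\varrho. \tag{13}
$$

*Step 3: Decoupling.* The estimator minimizes $F(f):=\mu\|f\|_\gamma^2-G_{\mathcal X}(f)$. Let $F_j(f):=\mu\|f\|_\gamma^2-G_{B_j}(f)$.

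The representer theorem gives $\widehat f=\sum_ia_ik_\gamma(X_i,\cdot)$. The $X_i$ are almost surely distinct, so there is $h\in H_\gamma$ equal to one at $X_i$ and zero at the other sample points. The binary truncated loss is $1$-Lipschitz in the logit. Optimality in the directions $\pm h$ therefore gives $|a_i|\le1/(2\mu)\le n^C$. The same argument applies to a minimizer of $F_j$, which involves only the points in $B_j$.

Let $\widehat f_j:=\sum_{X_i\in B_j}a_ik_\gamma(X_i,\cdot)$. Between different cubes the kernel is at most $e^{-\mathsf L^4}$. So for any such local expansions $f_j$ with coefficients at most $n^C$, we have $F(\sum_jf_j)=\sum_jF_j(f_j)+O(n^{-10})$. Compare $\widehat f$ with the sum of the minimizers of the $F_j$. This yields, for every $j$,
$$
F_j(\widehat f_j)\le\min F_j+1,\qquad \sup_{B_j}|\widehat f-\widehat f_j|\le n^{-10},\qquad \|\widehat f\|_\gamma^2=\sum_j\|\widehat f_j\|_\gamma^2+O(n^{-10}). \tag{14}
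$$

*Step 4: Uniform accuracy.* Each $B_j$ is a union of $O(\mathsf L^{2d})$ cubes of side in $[\gamma/2,\gamma]$. Apply Lemma 3(a) to every $B_j$, and compare $\widehat f_j$ with $f_j^0$. By (13) and (14), with high probability,
$$
n\,\mathrm{He}_{B_j}^2(\widehat f_j)+\mu\|\widehat f_j\|_\gamma^2\le C\mathsf L^{3d+1}m\varrho\qquad\text{for all }j. \tag{15}
$$

For $M=2$, truncation clips the logit at $\pm\log\frac{1-t}{t}$, and this level exceeds $2$. Since $|f^*|\le1$ on the support, the integrand of $\mathrm{He}^2_{B_j}(f)$ is at least $c\min\{1,(f-f^*)^2\}$.

Let $s_j:=\sup_{B_j}|\widehat f_j-f^*|$. Apply Lemma 2(b) to $\widehat f_j-f_j^0$ on the small cube where $s_j$ is attained. Unless $s_j\le Cn^{-10}$, it gives
$$
n\,\mathrm{He}^2_{B_j}(\widehat f_j)\ge cm\mathsf L^{-2d}\min\{1,s_j^2\}.
$$
Since $\varrho$ is polynomially small, (15) implies
$$
\sup_{R_0\cup R_1}|\widehat f-f^*|^2\le C\mathsf L^{5d+1}\varrho. \tag{16}
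$$
This proves (a). In particular, truncation is inactive on the support. With $y_i:=\mathbf 1\{Y_i=1\}$, the exact first-order condition is then
$$
2\mu a_i=y_i-\widehat\eta(X_i). \tag{17}
$$

*Step 5: Proof of (b) when $m\varrho\ge\mathsf L^{8d+3}$.* We first claim that
$$
\lambda\|\widehat f\|_\gamma^2\ge c\,\mathsf L^{-d}\varrho. \tag{18}
$$
In the present case, either $\nu\ge\varrho/4$ or $\Lambda\varepsilon^2\ge\varrho/2$. If $\nu\ge\varrho/4$, then (18) follows from (1), because $\widehat f\ge1/2$ on $R_1$.

If $\Lambda\varepsilon^2\ge\varrho/2$, then $\varepsilon\ge n^{-1/2}$, and (16) gives $|\widehat f-f^*|\le C\varepsilon/\sqrt{\mathsf L}$ on the support. Fix $B_j\subset R_0$. Outside $B_j$ the function $\phi(\cdot-x_j)$ has integral of modulus at most $e^{-c\mathsf L^2}$, while $|\widehat f_j|\le n^C$. Hence (12) gives
$$
\int\widehat f_j(x)\,\phi(x-x_j)\,dx\ge c\,\varepsilon\varsigma^d .
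$$
By Plancherel's identity, Cauchy–Schwarz and (12), the square of this integral is at most $C\|\widehat f_j\|_\gamma^2\,\gamma^d\varsigma^de^{-\gamma^2\omega^2/4}$. Therefore $\|\widehat f_j\|_\gamma^2\ge c\varepsilon^2\mathsf L^de^{\gamma^2\omega^2/4}$. Summing over the $\asymp\gamma^{-d}\mathsf L^{-2d}$ cubes in $R_0$ gives $\lambda\|\widehat f\|_\gamma^2\ge c\mathsf L^{-d}\Lambda\varepsilon^2$. This proves (18).

Next, (17) and the definitions of $A_k$ and $S_k$ give
$$
2\lambda\|\widehat f\|_\gamma^2=P_n[(y-\widehat\eta)\widehat f\,],\qquad P[(y-\widehat\eta)\widehat f\,]=A_1+S_1+S_0 .
$$
Apply Hoeffding's inequality to $(y-\eta)f^*$. Apply Lemma 3(b) to $(y-\sigma(\tilde f))\tilde f-(y-\eta)f^*$, where $\tilde f$ is $f$ clipped to $[-2,2]$. Using (16), we obtain
$$
\big|2\lambda\|\widehat f\|_\gamma^2-(A_1+S_1+S_0)\big|\le C\sqrt{\mathsf L/n}+C\mathsf L^{3d+1}\sqrt{\varrho/m}.
$$
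The last term is at most $C\mathsf L^{-d-1/2}\varrho$. Together with (18), this proves (b).

*Step 6: Proof of (b) when $m\varrho<\mathsf L^{8d+3}$.* Let $B_j\subset R_1$. By (17), (13) and (15),
$$
\Big|\sum_{X_i\in B_j}\big(y_i-\widehat\eta(X_i)\big)\Big|\le2\mu\big|\langle\widehat f_j,f_j^0\rangle_\gamma\big|+1\lessapprox1. \tag{19}
$$
By Chernoff's bound, with high probability every cube contains $n_j\asymp n\ell^d\ge n^\xi$ sample points.

Condition on the features. The sums $\sum_{X_i\in B_j}(y_i-\sigma(1))$ over $B_j\subset R_1$ are independent. By the Berry–Esseen theorem, each has modulus at least $c\sqrt{n_j}$ with probability at least $1/2$. By Hoeffding's inequality, this occurs for at least a quarter of these cubes with high probability.

On each such cube, (19) forces $|\widehat\eta(X_i)-\sigma(1)|\ge c/\sqrt{n_j}$ for some $X_i\in B_j$. Thus $\sup_{B_j}|\widehat f-1|\ge c/\sqrt{n_j}$. Lemma 2(b), applied to $\widehat f_j-f_j^0$, gives
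$$
P[(\widehat f-1)^2\mathbf 1_{B_j}]\ge\frac{c\gamma^d\mathsf L^{-2d}}{n_j}\ge\frac{c\,\mathsf L^{-4d}}{n}.
$$
On $R_1$ we have $(\widehat\eta-\eta)(\widehat f-1)\ge c(\widehat f-1)^2$. Summing over the cubes yields $|S_1|\ge c\mathsf L^{-6d}/m$, and hence $\varrho\lessapprox|S_1|$. This proves (b). ∎

### 6.4 Proofs Related to Section 4

**Proof of Theorem 1.** The coordinates of $g^y$ have bounded $\alpha$-Hölder norm, and the last one is zero. Lemma 4(a) provides $h^y\in\mathcal F$ as in Proposition 2, with $\|h^y\|_\gamma^2\le C\gamma^{-d}$. By (6),
$$
2\lambda|\langle\widehat f,h^y\rangle_\gamma|\le\lambda\|\widehat f\|_\gamma^2+\lambda\|h^y\|_\gamma^2\lessapprox r_n(s).
$$
Insert (7) into the definition of $\Xi$, and use $P_ne_Y=\widehat p_Y$ and $Q\psi=p_Y$. This gives $\|\Xi-JZ\|\lessapprox r_n(s)$.

Since $\|\mathcal C\|\le C\mathcal D$, the remainder in Proposition 1 is at most $C(\mathcal D^2+\kappa_n^2)$. By (6), $\mathcal D^2\lessapprox r_n(s)$, and the theorem follows. ∎

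**Proof of Theorem 2.** Take $P$ from Proposition 4. With high probability, Proposition 3 applies with $\delta\lessapprox\sqrt{r_n(2\alpha)}$. Its remainder is then $\lessapprox r_n(2\alpha)^{3/2}$, which is negligible because $r_n(2\alpha)$ is polynomially small. Hence
$$
\max_{i\le4}\|\mathcal C^{(i)}\|\ge c\mathsf L^{-C}r_n(2\alpha)-C\sqrt{\mathsf L/n}.
$$
For at least one fixed $i$, the vector $\mathcal C^{(i)}$ satisfies this bound with probability at least $1/4-o(1)$. Take $Q:=Q^{(i)}$. By Proposition 4(a), $\mathcal D=o(1)$. Proposition 1 then gives $\|\widehat w-w^*\|\ge c\|\mathcal C^{(i)}\|-C\kappa_n$, which proves the theorem. ∎

**Proof of Theorem 3.** Here $\nu=n^{-a}\le\gamma^\alpha$ and $1/m=\gamma^{2\alpha}=n^{-\theta}$. Let $U:=[-\gamma\mathsf L,1+\gamma\mathsf L]^d$ and
$$
f_0:=\bar k*(f^*\mathbf 1_U),\qquad h^y:=\bar k*(g^y\mathbf 1_U).
$$
Since $\alpha\le1$, these functions are within $C\gamma^\alpha$ of $f^*$ and $g^y$ on $\mathcal X$. In particular, $\chi^2(f_0)\le C\gamma^{2\alpha}$.

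*The cross-entropy risk.* Put $u:=\widehat f-f_0$, $V^2:=\lambda\|u\|_\gamma^2$ and $\mathrm{He}:=\mathrm{He}(\widehat f)$. Expanding $\|\widehat f\|_\gamma^2$ in (9) and using (8), we get
$$
\mathrm{He}^2+V^2\le C\gamma^{2\alpha}+CE+C\nu\int_U\|u(x)\|\,dx. \tag{20}
$$
Because $\eta_y\ge c_0$ and $t\to0$, the integrand of $\mathrm{He}^2$ is at least $c\min\{1,\|\widehat f-f^*\|^2\}$. The density of $P_X$ is bounded below, so $v:=\min\{1,\|u\|\}$ satisfies $\|v\|_{L_2(\mathcal X)}\le C(\mathrm{He}+\gamma^\alpha)$.

Now use three facts: $\|u\|\le v+v\|u\|$ pointwise; the set $U\setminus\mathcal X$ has volume at most $C\gamma\mathsf L$; and $\|u\|_{L_2}\le CV/\sqrt\nu$ by (1). They give
$$
\nu\int_U\|u\|\,dx\le C\nu(\mathrm{He}+\gamma^\alpha)+C\sqrt\nu\,V\big(\mathrm{He}+\gamma^\alpha+\sqrt{\gamma\mathsf L}\big).
$$
Insert this into (20) and apply Young's inequality, using $\nu\to0$. Then
$$
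\mathrm{He}^2+V^2\le C\big(\gamma^{2\alpha}+E+\nu^2+\nu\gamma\mathsf L\big)\lessapprox n^{-\theta}. \tag{21}
$$
If two probability vectors have likelihood ratio at most $1/t$, their Kullback–Leibler divergence is at most $2+\log(1/t)$ times the squared Euclidean distance between their square roots [6, Lemma 5]. So the excess CE risk is $\lessapprox n^{-\theta}$.

*The bias.* By (21), $\|u\|_{L_2}^2\lessapprox n^{a-\theta}\to0$. Hence (8) gives
$$
\lambda\langle\widehat f,h^y\rangle_\gamma=\pi^{-d/2}\nu\int_U\langle f_0+u,g^y\rangle\,dx=\pi^{-d/2}\nu\,(\mathbf b_y+o(1)).
$$
By (7) and (21), $\Xi=JZ-2\pi^{-d/2}\nu\,\mathbf b+o(\nu)$ with high probability. The remainder in Proposition 1 is at most $C(\mathcal D^2+\kappa_n^2)\lessapprox n^{-\theta}$, which is also $o(\nu)$. Dividing by $\nu=n^{-a}$ completes the proof. ∎

## 7 Conclusion

The accuracy of class probability matching is governed by a signed calibration error of the source predictor. For KLR, the score equation removes the first-order part of this error, which doubles the exponent previously known for CPMKM. The remaining part, caused by overfitting and shrinkage, cannot be removed uniformly by any deterministic polynomial tuning, and it prevents root-$n$ estimation when $\alpha<d/2$. Tunings with the same optimal CE exponent can give ratio errors of very different orders. The best tuning when $\beta<1$, and the behavior of cross-validated tunings, remain open.

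## References

1. A. Alexandari, A. Kundaje and A. Shrikumar. Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. *ICML*, 2020.
2. J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.
3. Y. Bai, S. Mei, H. Wang and C. Xiong. Don't just blame over-parametrization for over-confidence: theoretical analysis of calibration in binary classification. *ICML*, 2021.
4. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.
5. P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31, 2003.
6. L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.
7. J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023.
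8. T. Bos and J. Schmidt-Hieber. Convergence rates of deep ReLU networks for multiclass classification. *Electronic Journal of Statistics*, 16, 2022.
9. M. D. Cattaneo and M. Jansson. Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica*, 86, 2018.
10. S. Garg, Y. Wu, S. Balakrishnan and Z. C. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.
11. S. Lee, Y. Ma and J. Zhao. Doubly flexible estimation under label shift. *Journal of the American Statistical Association*, 120, 2025.
12. Z. C. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
13. I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008. (Background on Gaussian reproducing kernel Hilbert spaces.)
14. W. K. Newey. The asymptotic variance of semiparametric estimators. *Econometrica*, 62, 1994.
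15. M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 14, 2002.
16. X. Shen. On methods of sieves and penalization. *Annals of Statistics*, 25, 1997.
17. Q. Tian, X. Zhang and J. Zhao. ELSA: efficient label shift adaptation through the lens of semiparametric models. *ICML*, 2023.
18. A. F. Vaz, R. Izbicki and R. B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *Journal of Machine Learning Research*, 20, 2019.
19. H. Wen, A. Betken and H. Hang. Class probability matching using kernel methods for label shift adaptation. arXiv:2312.07282, 2023.
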